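# Minimax-Optimal Sieving of Noisy Labels using Plausible Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample sieving uses a model trained on noisy labels to decide which labels to keep. The guarantee for confidence error sieving (CONFES) bounds the two kinds of sieving error at two different oracle thresholds, and one bound contains an additive term that need not vanish even for a perfect model. In this work, we determine the smallest error that any sieve can guarantee under the Tsybakov condition. We propose a metric called *plausible margin* and a sieve called PLAMS, which controls both errors with one rule. For every closed set of transition matrices with positive diagonals, PLAMS is minimax optimal up to a factor that tends to one with the model error, uniformly in the number of classes. We then evaluate the optimal error for class-conditional, symmetric, instance-dependent, and pairflip noise. For a fixed transition matrix, the additive term can be removed exactly when the matrix is invertible.

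## 1 Introduction

Classifiers trained on corrupted annotations eventually fit the wrong labels. A common remedy is *sample sieving*, in which the model scores each sample and the suspicious ones are dropped. A sieve can fail in two ways: (I) it keeps a label that differs from the Bayes label, or (II) it drops a label that agrees with it. Either failure is easy to avoid alone, so a useful guarantee must cover both for the same rule.

Torkzadehmahani et al. (2023) sieve by *confidence error*, the gap between the model's confidence in its prediction and in the given label. Their Theorem 1 assumes class-conditional noise, a model within $\epsilon$ of the noisy posterior, and a Tsybakov condition with constants $\beta,\gamma$. It bounds error (I) by $\beta[O(\epsilon)]^\gamma+\psi$ and error (II) by $\beta[O(\epsilon)]^\gamma$.

Three problems remain. The two bounds use different thresholds, both defined through the unknown clean posterior. The term $\psi$ is the probability that the label and the prediction are both wrong, so it already covers all of error (I) for the rule that keeps the labels matching the prediction. Finally, the theorem does not say whether another sieve could do better.

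**Contributions.** We establish the following results.

- We characterize the minimax error of sieving for an arbitrary class of instance-dependent transition matrices, including the leading constant, and give a sieve that attains it (Theorem 1). The lower bound also applies to sieves that use extra noisy data and oracle thresholds.
- For a fixed invertible matrix, we bound the sum of the two errors by $\beta[O(\epsilon)]^\gamma$, with no $\psi$, and identify the optimal constant. No sieve has vanishing error if the matrix is singular. Confidence error has vanishing error only if the noise is symmetric (Theorem 2).
- For symmetric and bounded instance-dependent noise, we obtain explicit constants, also for models that are accurate only on average (Theorem 3).
- For pairflip noise, we find the joint dependence on the flip rate, the number of classes, and $\epsilon$ (Theorem 4). There is a regime in which inverting the transition matrix has constant error while PLAMS has error $O(\epsilon^{\gamma/2})$.

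## 2 Related Work

Earlier guarantees come mainly from work on *sample sieving*, *loss correction*, and *minimax classification*.

The analysis of CONFES builds on Zheng et al. (2020). Their general multi-class result for a likelihood ratio test also has two oracle thresholds and an additive term, and they treat binary and symmetric noise separately. Li et al. (2023) extend this argument to instance-dependent thresholds, which again involve the clean posterior. For two classes, G. Zhu et al. (2026) estimate the noise rates from audited data and use a safety margin that leaves a fraction $O(\epsilon^\gamma)$ of samples undecided. These sieving guarantees are all upper bounds.

Loss correction inverts or otherwise uses the transition matrix (Patrini et al., 2017). Finite-sample bounds for estimating that matrix are given by de Juan et al. (2026). A confidence set for the matrix can serve as the noise class in our results.

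Minimax bounds for the *excess classification risk* under label noise are due to Reeve and Kabán (2019), Im and Grigas (2023), and Y. Zhu et al. (2024). The last work shows that only symmetric noise preserves every Bayes classifier, and Theorem 2(c) is a short variation on that fact. The exponents $\gamma$ and $p\gamma/(p+\gamma)$ below are those of the plug-in comparison inequalities of Audibert and Tsybakov (2007). Our contribution there is the optimal constant over all sieves.

Our proofs borrow several ideas. Describing a minimax risk through indistinguishable pairs follows Donoho and Liu (1991). Lemma 2 is a Le Cam–Assouad argument (see Tsybakov, 2009), and the view of a fitted model as a black box of known accuracy appears in Balakrishnan et al. (2023). The value of randomizing under ambiguity is familiar from treatment choice (Stoye, 2012; Montiel Olea et al., 2026). Lemma 1 is a weighted form of the ball-intersection property of tree metrics, known as hyperconvexity (Aronszajn and Panitchpakdi, 1956). To our knowledge, the sharp characterization of sieving error that results is new.

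## 3 PLAMS: PLAusible Margin based Sieving

We begin with the setting and the earlier guarantee. We then define the metric, determine its probability of error, and state the algorithm.

### 3.1 Background

Let $S$ be the simplex of probability row vectors on $k\ge2$ labels. A *noise class* $\mathcal T$ is a nonempty closed set of row-stochastic matrices whose diagonal entries are at least $\tau>0$. A *problem* consists of a law for $x$, a clean posterior $P(x)\in S$, a transition matrix $T(x)\in\mathcal T$, and a fixed model output $C(x)\in S$. The noisy label $\tilde y$ is drawn from $Q(x)=P(x)T(x)$. Table 1 lists the remaining notation.

**Table 1: Notation**

| Notation | Definition | Notation | Definition |
|---|---|---|---|
| $v$ | Bayes label, $\arg\max_jP_j$ | $y'$ | Prediction, $\arg\max_jC_j$ |
| $\Delta_j(P)$ | $P_j-\max_{l\ne j}P_l$ | $\Delta$ | Clean margin, $\Delta_v(P(x))$ |
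| $E_C$ | Confidence error, $C_{y'}-C_{\tilde y}$ | $\tau_{lj}$ | Entries of $T$ |
| $U$ | Matrix with all entries $1/k$ | $\mathbf e_j$ | Unit vector |

Ties are broken by a fixed order. Fix $\beta,\gamma>0$, $\mu\in(0,1]$, and $\epsilon\in[0,1/2]$. Let $F(t)=\min\{1,\beta t^\gamma\}$ for $0\le t<\mu$ and $F(t)=1$ for $t\ge\mu$. We assume:

- **(A1)** $\Pr[\Delta\le t]\le F(t)$ for all $t\geq 0$. This is the multi-class Tsybakov condition on $[0,\mu)$.
- **(A2)** $\|C(x)-Q(x)\|_\infty\le\epsilon$ for all $x$.

By stochastic dominance, (A1) gives
$$\mathbb E\,g(\Delta)\le\int g\,dF\qquad\text{for every nonincreasing }g\ge0.\tag{1}$$

A *sieve* keeps a fresh sample $(x,\tilde y)$ with some probability $s_{\tilde y}$. This probability may depend on $x$, the whole function $C$, the law of $x$, and any fixed number $n$ of independent noisy samples. It may even depend on the law of the triple $(P(x),T(x),C(x))$, which allows oracle thresholds. For $\lambda\ge1$, the risk is
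$$R=\lambda\Pr[\tilde y\ne v,\ \text{kept}]+\Pr[\tilde y=v,\ \text{dropped}].$$
At $\lambda=1$ this is the total probability of error. Larger $\lambda$ expresses the usual view that keeping a wrong label is the more harmful mistake. The conditional risk at $x$ is
$$\ell=Q_v(1-s_v)+\lambda\sum_{j\ne v}Q_js_j.\tag{2}$$
Let $R^*$ be the infimum over sieves of the supremum of $R$ over problems satisfying (A1) and (A2). Our upper bounds hold on any feature space, and our lower bounds use $[0,1)$.

**The earlier guarantee.** The setting of Torkzadehmahani et al. (2023) is $\mathcal T=\{T\}$. Their Case (I) states that $\Pr[\tilde y\ne v,E_C\le\alpha]\le\beta[O(\epsilon)]^\gamma+\psi$, where $\psi=\Pr[\tilde y\ne v,y'\ne v]$ and
$$\alpha=\max_x\{Q_{y'}-C_{\tilde y}-\tau_{y'y'}(P_{y'}-P_{(2)})\}.$$
Here $P_{(2)}$ is the second largest entry of $P$.

Their argument needs a minimum in place of this maximum, and the printed statement fails. Take $k=3$, $T=0.7I+0.3U$, $C=Q$, and $\mu=0.04$. Let $P$ equal $(0.55,0.45,0)$ or $(0.40,0.35,0.25)$ with equal probability. Then $\epsilon=\psi=0$. For $\tilde y=3$, the first point gives $\alpha\ge0.305$, while the second has $E_C=0.105$. The left side is therefore at least $0.275/2$. We do not use that theorem below.

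### 3.2 Plausible Margin as the Sieving Metric

A pair $(P,T)\in S\times\mathcal T$ *explains* an output $C$ if $\|PT-C\|_\infty\le\epsilon$. The *plausible margin* of label $j$ is
$$m_j(C)=\max\{\Delta_j(P):(P,T)\text{ explains }C\},\tag{3}$$
with $\max\emptyset=-\infty$. It is the largest margin by which $j$ could be the Bayes label. By compactness, $m_j$ is upper semicontinuous and hence measurable. By (A2), $m_v(C(x))\ge\Delta$.

Sieving is difficult when two labels are plausible at once. For $t,t'\in[0,1]$, define the *ambiguity*
$$\omega(t,t')=\max\{\lambda(C_i+\epsilon)+(C_j+\epsilon):\ C\in S,\ i\ne j,\ m_i(C)\ge t,\ m_j(C)\ge t'\},$$
and set $\omega(t,t')=0$ if the constraints cannot be met. This function is nonincreasing in each argument.

For a bounded function $w\ge0$ on $[0,1]^2$, a *budget for $w$* is a nonincreasing $g:[0,1]\to[0,\infty)$ with $\lambda g(t)+g(t')\ge w(t,t')$ for all $t,t'$. Put
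$$V(w)=\min\Big\{\int g\,dF:\ g\text{ is a budget for }w\Big\}.\tag{4}$$
The minimum is attained, because budgets can be truncated at $\sup w$, after which Helly's selection theorem and dominated convergence apply.

We study two sieves.

- **Hard PLAMS** keeps the sample if and only if $\tilde y=\arg\max_jm_j(C)$.
- **Soft PLAMS** takes a budget $g$ for $\omega$. Among the labels with $m_j\ge0$, it finds the label $h$ maximizing $C_j+\epsilon-g(m_j)$. It keeps $\tilde y=h$ with probability $\big(1-g(m_h)/(C_h+\epsilon)\big)_+$ and drops every other label.

### 3.3 Probability of Error

The first lemma shows that, for any number of classes, it is enough to resolve conflicts between two labels at a time.

**Lemma 1.** Let $J$ be a nonempty set of labels, and let $a_j,b_j\ge0$ satisfy $\lambda b_i+b_j\ge\lambda a_i+a_j$ for all distinct $i,j\in J$. Let $h$ maximize $a_j-b_j$ over $J$, and let $u=(a_h-b_h)_+$. Set $s_h=u/a_h$ (zero if $u=0$) and $s_j=0$ for $j\neq h$. Then $\ell\le b_v$ whenever $v\in J$ and $Q_j\le a_j$ on $J$.

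*Proof.* If $v=h$, then $\ell\le a_h-u\le b_h$. If $v\ne h$, then $\ell\le a_v+\lambda u$. When $u=0$, the choice of $h$ gives $a_v\le b_v$. When $u>0$, the hypothesis for the pair $(h,v)$ gives $a_v+\lambda(a_h-b_h)\le b_v$. ∎

The second lemma shows that each such conflict can be imposed on every sieve.

**Lemma 2.** Take finitely many pairs of triples $(P,T,C)$, $(P',T',C)$. In each pair, the output $C$ is shared and the Bayes labels $v,v'$ are unique and distinct. Give each pair a weight $\pi\geq0$, with $(1+\lambda)\sum\pi\le1$. Let $\nu$ put mass $\lambda\pi$ on the first triple of each pair, mass $\pi$ on the second, and all remaining mass on $(\mathbf e_1,T_0,\mathbf e_1T_0)$ for some $T_0\in\mathcal T$. For every sieve, the supremum of $R$ over problems whose triple has law $\nu$ is at least
$$\sum\pi\,\big[\lambda\min(Q_v,Q'_v)+\min(Q_{v'},Q'_{v'})\big].$$

*Proof.* Let $x$ be uniform on $[0,1)$. Assign each pair an interval of length $(1+\lambda)\pi$, and cut that interval into $L$ equal cells. View each cell as a circle and choose, independently across cells, a uniformly rotated arc covering the fraction $\lambda/(1+\lambda)$. Place the first triple on the arc and the second on its complement. The function $C$, the law of $x$, and the law $\nu$ do not depend on the rotations.

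Fix $x$ in a cell. With probability at least $1-n/L$, none of the $n$ samples falls in that cell. On this event, the triple at $x$ is independent of the vector $s$ used by the sieve. The expected conditional risk is then $(\lambda\ell+\ell')/(1+\lambda)$, where $\ell,\ell'$ are the values of (2) for the two triples. Since $\lambda\ge1$,
$$\begin{aligned}\lambda\ell+\ell'&\ge\lambda\big[Q_v(1-s_v)+Q'_vs_v\big]+\big[Q'_{v'}(1-s_{v'})+Q_{v'}s_{v'}\big]\\&\ge\lambda\min(Q_v,Q'_v)+\min(Q_{v'},Q'_{v'}).\end{aligned}$$
Integrate over $x$, bound the average over rotations by the supremum, and let $L\to\infty$. ∎

We can now state the main result. Let $\omega^-=(\omega-2(1+\lambda)\epsilon)_+$ and $t^*=\max\{t:\omega(t,t)>0\}$.

**Theorem 1.** For every $k\ge2$, every noise class $\mathcal T$, and every $\lambda\ge1$, the following hold.

(a) Soft PLAMS with budget $g$ has $R\le\int g\,dF$. With an optimal budget, it has $R\le V(\omega)$.

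(b) The minimax risk satisfies
$$(1-\delta)\,V(\omega)\le V(\omega^-)\le R^*\le V(\omega),\qquad\delta=\frac{1+\lambda}{\tau}\max\Big\{(4\epsilon)^{\frac1{1+\gamma}},\frac{2\epsilon}{\mu}\Big\}.$$

(c) Hard PLAMS, which does not use $\beta$, $\gamma$, or $\mu$, errs only where $\Delta\le t^*$ and has $R\le(1+\lambda)V(\omega)$.

*Proof.* We first record two facts. If $m_i(C)\ge t\ge0$, then a maximizing explanation satisfies
$$C_i+\epsilon\ge(PT)_i\ge\tau P_i\ge\tau\max\{t,1/k\}.\tag{5}$$
So $\omega$ is positive whenever its constraints can be met. Next, for any $T\in\mathcal T$, both vectors $(\frac12\pm\epsilon,\frac12\mp\epsilon,0,\dots,0)$ explain $C=(\frac12,\frac12,0,\dots,0)T$. Hence
$$\omega(2\epsilon,2\epsilon)\ge(1+\lambda)\tau/2.\tag{6}$$
By compactness $t^*$ exists, and $t^*\ge2\epsilon$.

For **part (a)**, apply Lemma 1 with $J=\{j:m_j\ge0\}$, $a_j=C_j+\epsilon$, and $b_j=g(m_j)$. Its hypothesis holds because
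$$\lambda g(m_i)+g(m_j)\ge\omega(m_i,m_j)\ge\lambda a_i+a_j.$$
Thus $\ell\le g(m_v)\le g(\Delta)$, and (1) gives the claim.

For **part (c)**, let $h=\arg\max_jm_j$. There is no error if $h=v$. Otherwise $m_h\ge m_v\ge\Delta$, so $\Delta\le t^*$ and
$$\ell=Q_v+\lambda Q_h\le\omega(\Delta,\Delta)\le(1+\lambda)g(\Delta)$$
for every budget $g$. Now apply (1).

For **part (b)**, the last inequality follows from (a). We next prove $R^*\ge V(\omega^-)$. Let $t_i=\min\{t:F(t)\ge i/N\}>0$ for $i=1,\dots,N$, and consider the linear program
$$V_N=\min\Big\{\frac1N\sum_ig_i:\ g_i\ge0,\ \lambda g_i+g_j\ge\omega^-(t_i,t_j)\text{ for all }i,j\Big\}.$$
Given a solution, let $g(t)$ be the smallest of $\sup\omega^-$ and the numbers $g_i$ with $t_i\le t$. This is a budget for $\omega^-$, because $\omega^-$ is nonincreasing. Integrating over the quantiles of $F$ gives
$$V(\omega^-)\le V_N+\frac{\sup\omega^-}{N}.\tag{7}$$
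By linear programming duality, there are $\pi_{ij}\ge0$ with
$$\sum_{i,j}\pi_{ij}\,\omega^-(t_i,t_j)=V_N,\qquad\lambda\sum_j\pi_{ij}+\sum_j\pi_{ji}\le\frac1N\quad\text{for each }i.\tag{8}$$
For each $(i,j)$ with $\omega^-(t_i,t_j)>0$, choose an output $C$ attaining $\omega(t_i,t_j)$. Choose also its two explanations, which have distinct Bayes labels and margins at least $t_i$ and $t_j$. Give this pair the weight $\pi_{ij}$ in Lemma 2. The total mass is at most one by (8), and (A2) holds by construction. For $t<1$, (8) also gives
$$\nu[\Delta\le t]\le\#\{i:t_i\le t\}/N\le F(t),$$
so (A1) holds. Since $Q,Q'\ge C-\epsilon$ in each coordinate, Lemma 2 yields $R^*\ge V_N$. Let $N\to\infty$ in (7).

It remains to compare $V(\omega^-)$ with $V(\omega)$, and we may assume $\epsilon>0$. If $\omega(t,t')>0$, then $\min(t,t')\le t^*$. Adding $2(1+\lambda)\epsilon\,\mathbf 1[t\le t^*]$ to a budget for $\omega^-$ therefore gives a budget for $\omega$, so
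$$V(\omega)-V(\omega^-)\le2(1+\lambda)\epsilon F(t^*).$$
Every budget for $\omega$ is at least $\omega(u,u)/(1+\lambda)$ on $[0,u]$. Taking $u=t^*$ and $u=2\epsilon$, we obtain from (5) and (6) that
$$V(\omega)\ge\tau\max\{t^*F(t^*),\,F(2\epsilon)/2\}.$$
If $t^*\ge\mu$, the relative gap is at most $2(1+\lambda)\epsilon/(\tau\mu)$. Otherwise let $z=t^*/(2\epsilon)\ge1$. Then $F(t^*)\le z^\gamma F(2\epsilon)$, and the relative gap is at most
$$\frac{1+\lambda}\tau\min\{z^{-1},4\epsilon z^\gamma\}\le\frac{1+\lambda}\tau\,(z^{-1})^{\frac\gamma{1+\gamma}}(4\epsilon z^\gamma)^{\frac1{1+\gamma}}=\frac{1+\lambda}\tau(4\epsilon)^{\frac1{1+\gamma}}.\qquad∎$$

In words, $V(\omega)$ is the unavoidable cost of sieving. The factor $1-\delta$ does not depend on $k$, and it depends on $\mathcal T$ only through $\tau$. For a perfect model, $R^*=V(\omega)$ exactly, and this value is the best possible replacement for $\psi$.

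### 3.4 PLAMS algorithm

Algorithm 1 collects the steps.

> **Algorithm 1: Plausible margin based sieving (PLAMS)**
>
> **Input:** noisy samples, model $C$, noise class $\mathcal T$, accuracy $\epsilon$, and optionally a budget $g$ for $\omega$.
>
> **Output:** the kept samples.
>
> For each sample $(x,\tilde y)$:
> 1. Compute $m_j(C(x))$ for all $j$ by (3).
> 2. If no budget is given, keep the sample if and only if $\tilde y=\arg\max_jm_j$.
> 3. Otherwise, let $h$ maximize $C_j+\epsilon-g(m_j)$ over $\{j:m_j\ge0\}$. If $\tilde y=h$, keep the sample with probability $(1-g(m_h)/(C_h+\epsilon))_+$. If $\tilde y\ne h$, drop it.

If the rows of $T$ range independently over polytopes, then (3) is a linear program in the variables $P_l\tau_{lj}$. This covers every noise class in the next section.

## 4 Evaluation

We now compute the optimal error for the standard noise types and compare it with the error of confidence error sieving and of matrix inversion. The evaluation is analytical.

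### 4.1 Setup

Throughout this section $\lambda=1$, so $R$ is the sum of errors (I) and (II), and $\ell\le1$.

**Class-conditional noise.** Here $\mathcal T=\{T\}$. For invertible $T$ and $i\ne j$, define
$$\Lambda_{ij}=\max\Big\{z_i-z_j:\sum_lz_l=0,\ \|zT\|_\infty\le1\Big\},\qquad\Lambda=\max_{i\ne j}\Lambda_{ij},$$
$$W_{ij}=\max\{(PT)_i+(PT)_j:\ P\in S,\ P_i=P_j=\max_lP_l\}.$$

**Symmetric and instance-dependent noise.** For $\kappa>0$ and $0\le\eta\le1-\kappa$, let
$$\mathcal T_{\kappa,\eta}=\{\kappa I+\eta B+(1-\kappa-\eta)U:\ B\text{ row-stochastic}\},\qquad W=\kappa+\eta+\frac{2(1-\kappa-\eta)}k.$$
The case $\eta=0$ is symmetric noise. The case $\eta=1-\kappa$ is arbitrary instance-dependent noise with flip rates at most $\eta$.

**Pairflip noise.** Labels are read modulo $k$, and $\mathcal T=\{T\}$ with $\tau_{jj}=1-\rho$, $\tau_{j,j+1}=\rho$, and $0\le\rho\le1/2$.

### 4.2 Results

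**Class-conditional noise.** This is the setting of the CONFES theorem.

**Theorem 2.** Let $\mathcal T=\{T\}$.

(a) If $T$ is invertible, hard PLAMS has $R\le\beta(\Lambda\epsilon)^\gamma$ whenever $\Lambda\epsilon<\mu$. Moreover, $R^*=(c_T+o(1))\beta\epsilon^\gamma$ as $\epsilon\to0$, where
$$c_T=\min\Big\{\int_0^\infty g(t)\gamma t^{\gamma-1}dt:\ g(t)+g(t')\ge W_{ij}\text{ whenever }i\ne j,\ t+t'\le2\Lambda_{ij}\Big\}\in(0,\infty)$$
and $g\geq0$ ranges over nonincreasing functions.

(b) If $T$ is singular, $R^*$ is at least a positive constant that does not depend on $\epsilon$.

(c) Suppose $T$ is not of the form $\kappa I+(1-\kappa)U$ with $\kappa>0$. Then there is a problem with $C=Q$ on which all rules that keep a sample if and only if $E_C\le\alpha_{\tilde y}$, for any real $\alpha_1,\dots,\alpha_k$, have risk at least a positive constant.

*Proof.* For **part (a)**, let $P,P'$ explain the same $C$, with $\Delta_i(P)\ge t$ and $\Delta_j(P')\ge t'$. Then $z=P-P'$ satisfies $\|zT\|_\infty\le2\epsilon$ and $z_i-z_j\ge t+t'$. So $t+t'\le2\epsilon\Lambda_{ij}$ and $t^*\le\Lambda\epsilon$. Theorem 1(c) gives the first claim.

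Put $w_\epsilon(t,t')=\max_{i\ne j}W_{ij}\mathbf 1[t+t'\le2\epsilon\Lambda_{ij}]$, and note that $W_{ij}\ge\tau$. Since $\|z\|_\infty=O(\epsilon)$, every limit point of such vectors $P$ as $\epsilon\to0$ is maximal at both $i$ and $j$. By compactness, $\omega\le(1+o(1))w_\epsilon$ uniformly.

Conversely, fix $\zeta>0$ and $i\ne j$. Choose a strictly positive $P^0\in S$ that is maximal exactly at $i$ and $j$ and has $(P^0T)_i+(P^0T)_j\ge(1-\zeta)W_{ij}$. If $t+t'\le2\epsilon\Lambda_{ij}$, there is a zero-sum $z$ with $z_i-z_j=t+t'$ and $\|zT\|_\infty\le2\epsilon$. For small $\epsilon$, the vectors $P=P^0+\frac t2(\mathbf e_i-\mathbf e_j)$ and $P'=P-z$ lie in $S$ and satisfy $\Delta_i(P)=t$ and $\Delta_j(P')=t'$. Both explain $\frac12(P+P')T$. Hence $\omega^-\ge(1-2\zeta)w_\epsilon$ for small $\epsilon$. Rescaling $t$ gives $V(w_\epsilon)=c_T\beta\epsilon^\gamma$ for small $\epsilon$, and Theorem 1(b) applies.

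For **part (b)**, take $z\ne0$ with $zT=0$. Its entries sum to zero, so $z_i>z_j$ for some $i,j$. Take a strictly positive $P^0\in S$ that is maximal exactly at $i$ and $j$, and scale $z$ to be small. Then $P^0\pm z$ have Bayes labels $i$ and $j$, margin $t=z_i-z_j$, and the same noisy posterior $C=P^0T$. Lemma 2 with $\pi=F(t)/2$ gives $R^*\ge\tau F(t)/k$.

For **part (c)**, suppose that whenever $P$ has a unique maximum, $PT$ has a unique maximum at the same label. By continuity, $(PT)_i=(PT)_j$ whenever $P$ is maximal at both $i$ and $j$. Such vectors span the hyperplane $P_i=P_j$, so columns $i$ and $j$ of $T$ differ by a multiple of $\mathbf e_i-\mathbf e_j$. Each row $l$ therefore has a common off-diagonal value $r_l$, and $1-kr_l$ does not depend on $l$. Thus $T=\kappa I+(1-\kappa)U$, and $P=\mathbf e_1$ shows $\kappa>0$, a contradiction.

Hence some $P$ has margin $t>0$ while $PT$ is maximal at a label $j\ne v$. Put mass $F(t)/2$ on $P$ and the rest on $\mathbf e_j$, with $C=Q$. If $\alpha_j\ge0$, error (I) is at least $F(t)/(2k)$. If $\alpha_j<0$, error (II) is at least $\tau/2$. ∎

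**Symmetric and instance-dependent noise.** Here we can also weaken (A2). Let $\xi(x)=\|C(x)-Q(x)\|_\infty$. For $1<p\le\infty$ and $\epsilon>0$, let $R_p^*$ be the minimax risk when (A2) is replaced by $\|\xi\|_{L^p}\le\epsilon$. Define
$$\varphi(u)=u^{1/\gamma}+(1-u)^{1/\gamma},\qquad d(s)=\tfrac14(\kappa s-2\eta)_+.$$
Let $t_0$ solve
$$(\beta t_0^\gamma)^{1/p}\,\|d(t_0\varphi)\|_{L^p[0,1]}=\epsilon.\tag{9}$$
The left side is continuous, starts at zero, and increases strictly to infinity once it is positive. So $t_0$ exists and is unique. Write $M=\beta t_0^\gamma$ and $\bar d=\max_ud(t_0\varphi(u))$.

**Theorem 3.** Let $\mathcal T=\mathcal T_{\kappa,\eta}$, and assume $t_0<\mu$ and $M\le1$. For every $\zeta>\epsilon$,
$$(W/2-\bar d)M\le R_p^*\le(W/2+2\zeta)M+(\epsilon/\zeta)^p,$$
where the last term is zero for $p=\infty$. Consequently $R_p^*\sim WM/2$ as $\epsilon\to0$, uniformly in $k$. In particular,
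$$R_\infty^*\sim\min\{1,2^{\gamma-1}\}\,W\beta\Big(\frac{\eta+2\epsilon}\kappa\Big)^\gamma,$$
and for $\eta=0$ and $p<\infty$,
$$R_p^*\sim\frac W2\Big[\beta\Big(\frac{4\epsilon}{\kappa\|\varphi\|_p}\Big)^\gamma\Big]^{\frac p{p+\gamma}}.$$

*Proof.* We start with the **lower bound**. For $t,t'\in(0,1]$, take
$$P=(\tfrac{1+t}2,\tfrac{1-t}2,0,\dots,0),\qquad P'=(\tfrac{1-t'}2,\tfrac{1+t'}2,0,\dots,0).$$
Let $\chi=\min\{1,\kappa(t+t')/(2\eta)\}$, with $\chi=1$ if $\eta=0$. Let every row of $B$ equal $(\frac{1-\chi}2,\frac{1+\chi}2,0,\dots,0)$, and obtain $B'$ by swapping the first two columns. The resulting noisy posteriors satisfy
$$Q-Q'=2d(t+t')(\mathbf e_1-\mathbf e_2),\qquad Q_1+Q_2=W.$$
The output $C=(Q+Q')/2$ has error $d(t+t')$ for both, and the bracket in Lemma 2 equals $W-2d(t+t')$.

Fix $0<\hat t<t_0$ and let $t_i=\hat t(i/N)^{1/\gamma}$ for $1\le i<N$. Use the pairs $(t_i,t_{N-i})$, each with weight $\beta\hat t^\gamma/(2N)$. Each margin $t_i$ then has mass $\beta\hat t^\gamma/N$, so (A1) holds. As $N\to\infty$, $\|\xi\|_{L^p}$ tends to the left side of (9) evaluated at $\hat t$, which is less than $\epsilon$. Apply Lemma 2, let $N\to\infty$, and let $\hat t\to t_0$.

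For the **upper bound**, put $K=W+4\zeta$. Any two coordinates of a noisy posterior sum to at most $W$. Suppose $PT$ and $P'T'$ are within $\xi$ and $\xi'$ of $C$, with $\Delta_i(P)\ge t$, $\Delta_j(P')\ge t'$, and $i\ne j$. Then
$$C_i-C_j\ge\kappa t-\eta-2\xi,\qquad C_j-C_i\ge\kappa t'-\eta-2\xi'.\tag{10}$$
Adding these gives $(\xi+\xi')/2\ge d(t+t')$.

If $p=\infty$, it follows that $\omega\le K\mathbf 1[t+t'\le2r]$, where $r=(\eta+2\epsilon)/\kappa$. For $\gamma\ge1$, we have $t_0=2^{1/\gamma}r$ and use the budget $K\mathbf 1[t\le r]$. For $\gamma<1$, we have $t_0=2r$ and use $\frac K2\mathbf 1[t\le2r]$. In both cases Theorem 1(a) gives $R\le KM/2$.

Now let $p<\infty$. For $\theta>0$, the function $c(s)=2\theta d(s)^p$ is convex, nondecreasing, and continuously differentiable. The map $\sigma(t)=(t_0^\gamma-t^\gamma)^{1/\gamma}$ is a decreasing involution of $[0,t_0]$ that preserves $dF$. Define
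$$g(t)=\int_{\min(t,t_0)}^{t_0}c'(u+\sigma(u))\,du.$$
Differentiation shows that $g(t)+g(\sigma(t))+c(t+\sigma(t))$ is constant on $[0,t_0]$. The constant is proportional to $\theta$ and positive by (9). Choose $\theta$ so that it equals $K$. We claim that
$$g(t)+g(t')+c(t+t')\ge K\qquad\text{for all }t,t'\ge0.\tag{11}$$
Lowering an argument that exceeds $t_0$ to $t_0$ cannot increase the left side, so assume $t,t'\le t_0$. The derivative in $t$ is $c'(t+t')-c'(t+\sigma(t))$. It is nonpositive for $t<\sigma(t')$ and nonnegative afterward. The minimum is therefore at $t=\sigma(t')$, which proves (11).

Given $C$, let $J$ contain the labels $j$ for which some $(P,T)$ has $\Delta_j(P)\ge0$ and $\|PT-C\|_\infty\le\zeta$. Let $b_j$ be the minimum of $g(\Delta_j(P))+\theta\|PT-C\|_\infty^p$ over these pairs, and let $a_j=C_j+\zeta$. By (10) and convexity, $\theta(\xi^p+\xi'^p)\ge c(t+t')$. So (11) gives $b_i+b_j\ge K\ge a_i+a_j$ for distinct $i,j\in J$.

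Use the sieve of Lemma 1, and drop the sample if $J$ is empty. Where $\xi\le\zeta$, it has $\ell\le g(\Delta)+\theta\xi^p$. By (1) and Markov's inequality,
$$R\le\int g\,dF+\theta\epsilon^p+(\epsilon/\zeta)^p.$$
Since $\sigma$ preserves $dF$, equation (9) gives
$$\int g\,dF=\frac12\int_0^{t_0}\big[K-c(t+\sigma(t))\big]dF(t)=\frac{KM}2-\theta\epsilon^p,$$
which proves the upper bound.

Finally, let $\epsilon\to0$. Then $t_0$ decreases to $2\eta/(\kappa\max\varphi)$, so $\bar d\to0$. Also $W\ge\kappa$, and $M$ is at least its value at $\eta=0$, which for $p<\infty$ is a constant times $\epsilon^{p\gamma/(p+\gamma)}$. Take $\zeta=\epsilon^{p/(2p+2\gamma)}$, or $\zeta=\sqrt\epsilon$ if $p=\infty$. This gives $R_p^*\sim WM/2$, and solving (9) gives the two formulas. ∎

**Effectiveness of confidence error.** After its warm-up, CONFES keeps a sample when $\tilde y=y'$, up to ties. Under $\mathcal T_{\kappa,\eta}$ and (A2), inequality (10) shows that this rule errs only where $\Delta\le r=(\eta+2\epsilon)/\kappa$. Its conditional risk is at most $W$, so its risk is at most $W\beta r^\gamma$. Under the assumptions of Theorem 3, it is therefore asymptotically minimax when $\gamma\ge1$. When $\gamma<1$, soft PLAMS improves this guarantee by the factor $2^{\gamma-1}$.

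**Pairflip noise.** Here $\Lambda$ can be very large, and the constraint $P\in S$ in (3) changes the rate.

**Theorem 4.** Consider pairflip noise with $0<\epsilon\le1/32$. Put $D=1-2\rho$, read $\epsilon/0$ as $\infty$, and let
$$r=\begin{cases}\min\{\epsilon/D,\ \sqrt\epsilon,\ k\epsilon\},&k\text{ odd},\\[2pt]\min\{\epsilon/D,\ \max(\sqrt\epsilon,1/k)\},&k\text{ even}.\end{cases}$$
Then $\frac15F(r/8)\le R^*\le F(8r)$, and hard PLAMS achieves the upper bound.

*Proof.* We use the identity
$$(zT)_j=(1-\rho)z_j+\rho z_{j-1}=\tfrac12(z_j+z_{j-1})+\tfrac D2(z_j-z_{j-1}).\tag{12}$$

For the **upper bound**, let $z$ be the difference of two explanations that witness $\omega(t^*,t^*)>0$, and let $A=\|z\|_\infty$. Then $A\ge t^*$, $\|z\|_1\le2$, and $\|zT\|_\infty\le2\epsilon$. At a coordinate of largest modulus, (12) gives $DA\le2\epsilon$. Applying (12) again gives $|z_j+z_{j-1}|\le8\epsilon$ for all $j$.

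Consecutive moduli thus differ by at most $8\epsilon$, so at least $\min\{k,A/(16\epsilon)\}$ coordinates have modulus at least $A/2$. Since $\|z\|_1\le2$, we get $A\le\max\{4/k,8\sqrt\epsilon\}$. For odd $k$, an alternating sum around the cycle also gives $A\le4k\epsilon$, and $\min\{4/k,4k\epsilon\}\le4\sqrt\epsilon$. In every case $t^*\le8r$, and Theorem 1(c) applies.

For the **lower bound**, let $A=r/8$. We construct a zero-sum $z$ with
$$z_0=-z_1=A=\|z\|_\infty,\qquad\|z\|_1\le1/8,\qquad\|zT\|_\infty\le2\epsilon.$$
If $k$ is even and $1/k>\sqrt\epsilon$, take $z_j=(-1)^jA$. Otherwise $r\le\min\{\sqrt\epsilon,k\epsilon\}$. Let $L=\lceil A/(2\epsilon)\rceil\le\lceil k/16\rceil\le k/2$, and set
$$z_j=-z_{1-j}=(-1)^jA\Big(1-\frac{j-1}L\Big)\quad(1\le j\le L),\tag{13}$$
with all other entries zero. Then $\|zT\|_\infty\le A/(2L)+DA\le2\epsilon$ by (12), and $\|z\|_1=A(L+1)\le A^2/(2\epsilon)+2A\le1/8$.

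Let $P^0_l=|z_l|/2$ for $l\notin\{0,1\}$, and split the remaining mass equally between labels $0$ and $1$. Since $A\le1/16$, the vectors $P^0\pm z/2$ lie in $S$ and have entries at least $7/16$ at these two labels. They have margin $A$ and different Bayes labels, and both explain $P^0T$. Lemma 2 with $\pi=F(A)/2$ gives $R^*\ge\frac7{32}F(A)$. ∎

**Why not invert the matrix?** The natural alternative to PLAMS keeps a sample when $\tilde y=\arg\max_j(CT^{-1})_j$. Take $\epsilon\le1/32$, $\rho=1/2$, $L=\lfloor1/(16\epsilon)\rfloor$, and $k=2L+1$, so that $T$ is invertible. Let $z$ be given by (13) with $A=2L\epsilon\in[1/16,1/8]$. Then $\|zT\|_\infty\le\epsilon$.

Choose $P\in S$ with $P_l=\epsilon$ for $l\notin\{0,1\}$ and $P_1-P_0=A$. Every entry of $PT$ is at least $\epsilon$, so $C=(P+z)T$ lies in $S$ and satisfies (A2). However, $CT^{-1}=P+z$ ranks label $0$ above the Bayes label $1$, and $Q_1\ge7/16$. Put mass $F(1/16)$ on this point and the rest on a point of margin one. The inversion rule then has risk at least $\frac7{16}F(1/16)$, however small $\epsilon$ is. Hard PLAMS has risk at most $F(8\sqrt\epsilon)$.

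## 5 Discussion and Conclusion

We have shown that the minimax error of sieving is determined by pairs of labels that can explain the same model output. It equals $V(\omega)$ up to a factor that tends to one as $\epsilon\to0$, and PLAMS attains it.

**PLAMS versus CONFES.** Under the class-conditional model of the CONFES theorem, PLAMS bounds both errors with a single rule. It removes $\psi$ whenever any sieve can, and its soft version has the optimal leading constant. PLAMS needs a noise class and an accuracy level, and the soft version also needs the Tsybakov constants. It does not need the clean posterior, which enters the earlier thresholds. Our results also support CONFES for symmetric and bounded instance-dependent noise with $\gamma\ge1$.

**PLAMS versus LRT.** The likelihood ratio test of Zheng et al. (2020), when used to keep or drop labels, is a sieve in our sense. The lower bound of Theorem 1 therefore applies to it, including with its oracle thresholds.

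Like the earlier theorems, ours concern one sieving step with a fixed model, and we report no experiments. The effect of retraining between steps, the range $\lambda<1$, and sharp average-error constants for general noise classes remain open.

## References

N. Aronszajn and P. Panitchpakdi. Extension of uniformly continuous transformations and hyperconvex metric spaces. *Pacific Journal of Mathematics*, 6, 1956.

J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35, 2007.

S. Balakrishnan, E. H. Kennedy, and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv preprint, 2023.

X. de Juan, S. Mazuelas, Y. Zhu, and C. Scott. Estimation of the label-noise transition matrix with performance guarantees via selective classification. arXiv:2609.39829, 2026.

D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19, 1991.

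H. Im and P. Grigas. Binary classification with instance and label dependent label noise. arXiv:2306.03402, 2023.

M. Li, R. Wu, H. Liu, J. Yu, X. Yang, B. Han, and T. Liu. InstanT: Semi-supervised learning with instance-dependent thresholds. *NeurIPS*, 2023.

J. L. Montiel Olea, C. Qiu, and J. Stoye. Decision theory for treatment choice problems with partial identification. Manuscript, 2026.

G. Patrini, A. Rozza, A. K. Menon, R. Nock, and L. Qu. Making deep neural networks robust to label noise: A loss correction approach. *CVPR*, 2017.

H. W. J. Reeve and A. Kabán. Classification with unknown class-conditional label noise on non-compact feature spaces. arXiv:1902.05627, 2019.

J. Stoye. Minimax regret treatment choice with covariates or with limited validity of experiments. *Journal of Econometrics*, 166, 2012.

R. Torkzadehmahani, R. Nasirigerdeh, D. Rueckert, and G. Kaissis. Label noise-robust learning using a confidence-based sieving strategy. *Transactions on Machine Learning Research*, 2023. arXiv:2210.05330.

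A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

S. Zheng, P. Wu, A. Goswami, M. Goswami, D. Metaxas, and C. Chen. Error-bounded correction of noisy labels. *ICML*, 2020.

G. Zhu, S. Zhang, and M. Ren. Model-agnostic information transfer and fusion for classification with label noise. arXiv:2604.25845, 2026.

Y. Zhu, J. Zhang, A. Gangrade, and C. Scott. Label noise: Ignorance is bliss. *NeurIPS*, 2024.
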